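\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\rG}{\rho_{\rm G}}
\newcommand{\tx}{\tilde x}
\newcommand{\done}{\hfill$\square$}

\title{Minimax High-Dimensional MVDR Beamforming for Randomly Oriented Sources in Unknown Heavy-Tailed White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a minimum variance distortionless response (MVDR) beamformer must lose when the noise is white but its distribution is unknown. We consider $N$ sensors and $n$ i.i.d.\ snapshots with $N/n\to c$. There are finitely many Gaussian sources of fixed power, and their subspace is uniformly oriented, independently of the noise. The noise has bounded moments of some order above two in every direction. It need not be elliptical or independent across sensors. For $c\ge1$, we prove that nothing is lost: the asymptotic minimax output power over all beamformers equals the optimal output power in Gaussian noise, which is given by a Riccati recursion. A Krylov beamformer approaches this value to any fixed accuracy in $O(Nn)$ operations, with a large constant. The condition $c\ge1$ is sharp. For $c<1$, the Gaussian performance at ratio one can still be guaranteed, but that at any smaller ratio is unattainable for some scene and moment bound.
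\end{abstract}

\section{Introduction}

The MVDR beamformer \cite{capon} passes the look direction with unit gain and makes the total output power as small as possible. It depends on the array covariance matrix, which cannot be estimated consistently when the number of sensors $N$ is comparable to the number of snapshots $n$. For a few sources in white Gaussian noise, Yang, McKay and Couillet \cite{ymc} used spiked random matrix theory to optimize an eigenvalue shrinkage rule for this task. Yang, Chai and Ma \cite{ycm} recently carried that design over to elliptical noise, using Maronna's scatter estimator \cite{maronna} and its spiked analysis by Couillet \cite{couillet}, which requires $N<n$.

The purpose of such designs is to retain Gaussian performance when the noise is not Gaussian. Whether this is possible without a model for the noise is unclear. A robust estimator assigns each snapshot a weight $w$, and so replaces the noise covariance by $\E[w(\xi)\xi\xi^H]$. For elliptical white noise and radial weights, this is still a multiple of the identity. For general white noise, loud and quiet snapshots may occupy different subspaces. Weighting then colors the noise by an unknown matrix of high rank, which cannot be learned from $n\asymp N$ snapshots.

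The sharp results that we know of all impose structure on the noise. In the spiked Wigner model with independent entries, Gaussian noise is the hardest \cite{pwbm}, and its threshold is attainable under a variance assumption alone \cite{dhs}. For noise with a snapshot-dependent scale, optimal PCA weights and rank-one information limits are known \cite{hong,behne}. For dependent heavy-tailed vectors, covariance bounds either hold up to constants \cite{sv,az} or require concentration of projections \cite{ct}. Recent optimality results for the related regression problem concern spectral filters \cite{lms,lgh}, and the minimax beamforming bounds of \cite{ccs} concern local asymptotics in regular parametric models.

This paper answers the question for all white noise laws with bounded moments of order $q>2$, when the source subspace is randomly oriented. Let $\rG(c)$ be the best output power achievable in Gaussian noise at ratio $c=\lim N/n$, and let $\rho^*$ be the minimax output power over the noise class. We prove that
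\[
\rG(c)\le\rho^*\le\rG(\max\{c,1\}),
\]
and that the number $1$ cannot be lowered. Hence Gaussian noise is least favorable for every scene and moment bound if and only if $c\ge1$. The comparison is with all measurable beamformers. It allows any fixed number of sources, with no condition that the spikes be distinct or separated from the noise bulk. The main tool is a matrix-valued weight of Maronna type, for which the coloring of the noise is offset by a reduction in sampling error.

\section{Background}

\subsection{Signal model and MVDR beamforming}

We normalize the noise power to one and write the snapshots of $m\ge2$ sources as
\begin{equation}\label{eq:model}
x_j=VT^{1/2}z_j+\xi_j,\qquad j=1,\dots,n.
\end{equation}
Here $V\in\C^{N\times m}$ has orthonormal columns, $T\in\C^{m\times m}$ is positive definite, and the $z_j$ are i.i.d.\ $\CN(0,I_m)$. The eigenvalues of $T$ are the spikes. The signal of interest (SoI) is among the sources, so its known steering vector is $a=V\kappa$ for a unit vector $\kappa\in\C^m$. We call $(T,\kappa)$ the \emph{scene}.

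For white noise, the array covariance is $C=I_N+VTV^H$. A beamformer $h$ with $a^Hh=1$ has output power
\[
\rho(h)=h^HCh\ \ge\ \rho_{\min}=1/(a^HC^{-1}a).
\]
If the SoI has power $p_1$, the output signal-to-interference-plus-noise ratio is $p_1/(\rho(h)-p_1)$. Our results therefore apply to that ratio as well.

\subsection{Sample-based beamformers and the minimax output power}

For $q\in(2,4]$ and $K\ge2$, let $\mathcal P_N(q,K)$ be the set of laws on $\C^N$ such that
\begin{equation}\label{eq:class}
\E[\xi\xi^H]=I_N,\qquad \sup_{\|u\|=1}\E|u^H\xi|^q\le K .
\end{equation}
This class contains $\CN(0,I_N)$.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item[a.] $N,n\to\infty$ with $N/n\to c\in(0,\infty)$, while $m,T,\kappa,q,K$ are fixed;
\item[b.] the $\xi_j$ are i.i.d.\ with an unknown law $\nu\in\mathcal P_N(q,K)$;
\item[c.] $V$ is uniformly (Haar) distributed, and $V$, $(z_j)$, $(\xi_j)$ are independent.
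\end{enumerate}
\end{assumption}

Item c rules out noise laws tailored to the source directions. When the noise is unitarily invariant, it is no restriction on the guarantee for our algorithm, which is unitarily equivariant and then performs equally well for every $V$. This covers the noise model of \cite{ycm} with i.i.d.\ textures having a moment of order above one.

A \emph{sample-based beamformer} is any measurable function $\hat h$ of $(a,x_1,\dots,x_n)$ with $a^H\hat h=1$. It may depend on $T,\kappa,q,K$, but not on $\nu$. The minimax output power is
\[
\rho^*=\inf\Big\{r:\ \sup_{\nu\in\mathcal P_N(q,K)}\Pr\big(\rho(\hat h)>r\big)\to0\ \text{ for some sequence }\hat h\Big\}.
\]

\section{Minimax High-Dimensional Beamformer Design}

\subsection{The Gaussian benchmark $\rG(c)$}

Let the columns of $F\in\C^{m\times(m-1)}$ be an orthonormal basis of $\kappa^\perp$. Define $\Lambda_0=I+T$ and
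\begin{equation}\label{eq:riccati}
\Lambda_{k+1}=I+T+c\,F\big(F^HT\Lambda_k^{-1}TF\big)^{-1}F^H,
\qquad
\rG(c)=\lim_{k\to\infty}\frac1{\kappa^H\Lambda_k^{-1}\kappa}.
\end{equation}
Lemma~\ref{lem:lq} in Appendix~\ref{app:A} shows that the limit exists and that
\begin{equation}\label{eq:lq}
\rG(c)=\min\Big\{\sum_{k\ge0}y_k^H(I+T)y_k:\ \ \kappa^Hy_0=1,\ \ y_k-c^{-1/2}Ty_{k+1}\in\C\kappa\ \text{ for all }k\ge0\Big\}.
\end{equation}

\begin{theorem}[Gaussian Lower Bound]\label{thm:1}
Let Assumption~\ref{ass} hold with $\nu=\CN(0,I_N)$. For every sequence of sample-based beamformers and every $\varepsilon>0$,
\[
\Pr\big(\rho(\hat h)<\rG(c)-\varepsilon\big)\to0 .
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:A}, which also shows that the bound is attained in Gaussian noise.

Limits of this kind for Gaussian low-rank models are usually obtained from replica formulas \cite{miolane,reeves}. We give a direct proof because the form \eqref{eq:lq} is what the next result needs.

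\subsection{Proposed algorithm and its distribution-free guarantee}

Algorithm~\ref{alg} has a single integer parameter $D$. It groups the snapshots according to their correlations with $D$ anchor snapshots and forms one covariance matrix per group. It then solves the MVDR problem in the Krylov space that these matrices generate from $a$. With a single matrix, this would be the space used by the multistage Wiener filter \cite{grs}. Throughout, we write
\[
\tx=x/\sqrt{1+\|x\|^2/N}.
\]

\begin{algorithm}[ht]
\caption{Grouped Krylov MVDR Beamformer}\label{alg}
\begin{algorithmic}[1]
\STATE Use $x_1,\dots,x_D$ as anchors and hold out the last $\lceil\sqrt n\rceil$ snapshots. Split the others into $D$ blocks of equal size $n_0$, discarding fewer than $D$ of them.
\STATE Give each snapshot $x$ in the blocks the label $\big(\lfloor D\min\{|\tx_i^H\tx|^2/N,\,D\}\rfloor\big)_{i=1}^D$. A group $g$ consists of the snapshots that share a block and a label. Set $S_g=n_0^{-1}\sum_{j\in g}\tx_j\tx_j^H$.
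\STATE Compute an orthonormal basis $U$ of $\mathcal K=\operatorname{span}\{S_{g_1}\cdots S_{g_k}a:\ 0\le k\le D\}$.
\STATE Let $\hat C$ be the sample covariance matrix of the held-out vectors $U^Hx_j$. Return $\hat h_D=U\hat C^{-1}U^Ha/(a^HU\hat C^{-1}U^Ha)$, or $a$ if $\hat C$ is singular.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax Output Power]\label{thm:2}
Let Assumption~\ref{ass} hold and put $c_*=\max\{c,1\}$. For every $\varepsilon>0$ there is $D_0=D_0(\varepsilon,c,T,\kappa,q,K)$ such that, for each fixed $D\ge D_0$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}\ \sup_{\nu\in\mathcal P_N(q,K)}\Pr\big(\rho(\hat h_D)>\rG(c_*)+\varepsilon\big)\le\varepsilon .
\end{equation}
Consequently $\rG(c)\le\rho^*\le\rG(c_*)$. In particular, $\rho^*=\rG(c)$ whenever $c\ge1$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:B}.

Thus, for $c\ge1$, the minimax value does not depend on $q$ or $K$. The proof shows that $\mathcal K$ contains a good beamformer. That beamformer is built from the weight $(\frac12I+\frac12R(x)+X)^{-1}$, where $R(x)$ is a matrix-valued quadratic form in the snapshot. The form $R$ and the shift $X$ solve a fixed-point equation that involves the noise law, but the algorithm never has to solve it.

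For fixed $D$, the algorithm uses a bounded number of matrix--vector products and costs $O(Nn)$ operations. The constant grows very rapidly with $D$, so the theorem establishes achievability and does not provide a practical tuning rule.

\subsection{More snapshots than sensors}

The replacement of $c$ by $\max\{c,1\}$ in Theorem~\ref{thm:2} is unavoidable.

\begin{theorem}[Sharpness of the Ratio One]\label{thm:3}
For every $c>0$ and $c'\in(0,1)$, there are a two-source scene and a constant $K$ such that, under Assumption~\ref{ass} with any $q\in(2,4]$,
\[
\rho^*>\rG(c').
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:C}.

Taking $c'=c$ shows that, for every $c<1$, Gaussian noise fails to be least favorable in some scene. The noise laws used in the proof are mixtures of two Gaussians. They hide a weak interferer in a large subspace, and rare loud snapshots restore whiteness.

\section{Numerical Example}

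We evaluate the limits in a scene that can be solved by hand; no simulation is involved. Take an SoI of power $1$ and one interferer of power $2$, whose steering vectors have squared correlation $1/2$. Then
\[
\kappa=\begin{pmatrix}1\\0\end{pmatrix},\qquad T=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \rho_{\min}=2.5,\qquad \rho(a)=3.
\]
Recursion \eqref{eq:riccati} gives $\rG(c)=3-1/(2+\lambda)$, where $\lambda$ is the positive root of $\lambda^2+3(1-c)\lambda-5c=0$. For comparison, we evaluate the optimized eigenvalue shrinkage formula of \cite{ymc,ycm} with the Gaussian overlaps $(t_i^2-c)_+/(t_i(t_i+c))$, where the $t_i$ are the spikes.

\begin{center}
\begin{tabular}{lcccc}
\hline
$c$&1&2&4&8\\\hline
Minimax over the white noise class \eqref{eq:class}&2.764&2.857&2.922&2.960\\
Eigenvalue shrinkage in Gaussian noise&2.764&2.865&2.951&3.000\\\hline
\end{tabular}
\end{center}

At $c=8$, both spikes lie below the threshold $\sqrt c$. Some interference can nevertheless be suppressed under every noise law in the class.

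\section{Conclusion}

For randomly oriented Gaussian sources and $c\ge1$, whiteness and a moment bound of order above two suffice to attain the optimal Gaussian MVDR performance. For $c<1$, this is false in general. We have not determined the exact minimax value for $c<1$, and we have not treated noise laws that depend on the source directions. A practical version of Algorithm~\ref{alg} also remains to be developed.

\begin{thebibliography}{99}
\bibitem{capon} J. Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, vol.~57, 1969.
\bibitem{ymc} L. Yang, M. R. McKay, and R. Couillet, ``High-dimensional MVDR beamforming: Optimized solutions based on spiked random matrix models,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{ycm} L. Yang, S. Chai, and M. Ma, ``Robust high-dimensional MVDR beamforming under heavy-tailed noise via spiked covariance modeling,'' arXiv:2609.27552, 2026.
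\bibitem{maronna} R. A. Maronna, ``Robust M-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, vol.~4, 1976.
\bibitem{couillet} R. Couillet, ``Robust spiked random matrices and a robust G-MUSIC estimator,'' \emph{J. Multivariate Anal.}, vol.~140, 2015.
\bibitem{pwbm} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, ``Optimality and sub-optimality of PCA I: Spiked random matrix models,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{dhs} J. Ding, S. B. Hopkins, and D. Steurer, ``Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks,'' arXiv:2008.13735, 2020.
\bibitem{hong} D. Hong \emph{et al.}, ``Optimally weighted PCA for high-dimensional heteroscedastic data,'' arXiv:1810.12862, 2018.
\bibitem{behne} J. K. Behne and G. Reeves, ``Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity,'' arXiv:2106.11950, 2021.
\bibitem{sv} N. Srivastava and R. Vershynin, ``Covariance estimation for distributions with $2+\varepsilon$ moments,'' \emph{Ann. Probab.}, vol.~41, 2013.
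\bibitem{az} P. Abdalla and N. Zhivotovskiy, ``Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails,'' arXiv:2205.08494, 2022.
\bibitem{ct} D. Chafa\"i and K. Tikhomirov, ``On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence,'' arXiv:1509.02231, 2015.
\bibitem{lms} R. Lecoiu, D. Mukherjee, and P. Sur, ``Self-distillation is optimal among spectral shrinkage estimators,'' arXiv:2605.17778, 2026.
\bibitem{lgh} T. Lu, G. J. Goodhill, and H. Hu, ``Optimal spectral shrinkage via Krylov approximation,'' arXiv:2611.02122, 2026.
\bibitem{ccs} Z. Cheng, S. Chen, and D. Song, ``Fundamental limits of adaptive beamforming under finite training,'' arXiv:2609.06136, 2026.
\bibitem{miolane} L. Miolane, ``Fundamental limits of low-rank matrix estimation: The non-symmetric case,'' arXiv:1702.00473, 2017.
\bibitem{reeves} G. Reeves, ``Information-theoretic limits for the matrix tensor product,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.
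\bibitem{grs} J. S. Goldstein, I. S. Reed, and L. L. Scharf, ``A multistage representation of the Wiener filter based on orthogonal projections,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{ls} L. Lov\'asz and B. Szegedy, ``Szemer\'edi's lemma for the analyst,'' \emph{Geom. Funct. Anal.}, vol.~17, 2007.
\bibitem{browder} F. E. Browder, ``On continuity of fixed points under deformations of continuous mappings,'' \emph{Summa Brasil. Math.}, vol.~4, 1960.
\bibitem{vdn} D. Voiculescu, K. Dykema, and A. Nica, \emph{Free Random Variables}. Amer. Math. Soc., 1992.
\bibitem{kv} W. Kong and G. Valiant, ``Spectrum estimation from samples,'' \emph{Ann. Statist.}, vol.~45, 2017.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:1}}\label{app:A}

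Call a sequence $(y_k)$ \emph{admissible} if it satisfies the constraints in \eqref{eq:lq}. Let $\rho_J$ be the minimum of $\sum_{k\le J}y_k^H(I+T)y_k$ under the constraints that involve only $y_0,\dots,y_J$.

\begin{lemma}\label{lem:lq}
We have $\rho_J=1/(\kappa^H\Lambda_J^{-1}\kappa)$, and $\rho_J$ increases to the minimum in \eqref{eq:lq}. This minimum is also the infimum over finitely supported admissible sequences.
\end{lemma}
\emph{Proof:} For $\Lambda\succ0$, the minimum of $y_1^H\Lambda y_1$ subject to $F^HTy_1=\sqrt c\,F^Hy_0$ equals $c\,y_0^HF(F^HT\Lambda^{-1}TF)^{-1}F^Hy_0$. By induction, the optimal cost given $y_0$ is $y_0^H\Lambda_Jy_0$, which gives the formula for $\rho_J$. The sequence $\rho_J$ is nondecreasing and is bounded by the cost of $(\kappa,0,0,\dots)$. A diagonal subsequence of the minimizers converges to an admissible sequence of cost at most $\lim\rho_J$. This proves \eqref{eq:lq}.

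The orthogonal projector onto $\operatorname{span}\{T^l\kappa:l<m\}$ commutes with $T$ and fixes $\kappa$. We may therefore take a minimizer in this span. Write $y_J=\sum_{l<m}b_l(T/\sqrt c)^l\kappa$ with $b_l=O(\|y_J\|)$. For $j\ge1$, replace $y_{J+j}$ by $\sum_{j\le l<m}b_l(T/\sqrt c)^{l-j}\kappa$. The new sequence is admissible and finitely supported, and its extra cost is $O(\|y_J\|^2)\to0$.\done

\medskip
We now show that every beamformer produces an almost admissible sequence whose cost is asymptotically at most its output power. Let $S=n^{-1}\sum_jx_jx_j^H$. In Gaussian noise, $\|S\|$ has bounded moments and $V^HSV\to I+T$ in probability. Define $N\times m$ matrices by
\[
\Phi_0=V,\qquad \sqrt c\,\Phi_1=SV(I+T)^{-1}-V,\qquad
\sqrt c\,\Phi_{k+1}=(S-1-c)\Phi_k-\sqrt c\,\Phi_{k-1}\quad(k\ge1).
\]

\emph{Step 1: Orthogonality.} The components of the snapshots inside and outside the range of $V$ are independent. The Schur complement formula and the Marchenko--Pastur law give, for large $\zeta$,
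\[
V^H(\zeta-S)^{-1}V\to\big[\zeta-(I+T)-c(I+T)g(\zeta)\big]^{-1}
\]
in probability, where $g=1/(\zeta-1-c-cg)$ and $g(\infty)=0$. For each eigenvalue $t$ of $T$, this is the continued fraction of the Jacobi matrix with diagonal $(1+t,1+c,1+c,\dots)$ and off-diagonal $(\sqrt{c(1+t)},\sqrt c,\sqrt c,\dots)$. The recursion for $\Phi_k$ is that of the corresponding orthonormal polynomials, divided by $\sqrt{1+t}$ for $k\ge1$. Hence, in probability,
\begin{equation}\label{eq:gram}
\Phi_k^H\Phi_l\to0\quad(k\ne l),\qquad \Phi_k^H\Phi_k\to(I+T)^{-1}\quad(k\ge1).
\end{equation}

\emph{Step 2: A constraint on every estimator.} Put $E_k=\Phi_k-c^{-1/2}\Phi_{k+1}T$. We claim that every function $h$ of $(a,x_1,\dots,x_n)$ with $\|h\|=O_P(1)$ satisfies
\begin{equation}\label{eq:ward}
h^HE_kF=o_P(1),\qquad k\ge0.
\end{equation}
Direct substitution gives $SE_0=E_0+\sqrt cE_1$ and $SE_k=\sqrt cE_{k-1}+(1+c)E_k+\sqrt cE_{k+1}$ for $k\ge1$. Thus $E_k=p_k(S)E_0$ for real polynomials $p_k$. Since $p_k(S)h$ is again a function of the data, it suffices to treat $k=0$. By \eqref{eq:gram}, $a^HE_0F\to\kappa^HF=0$. We may therefore assume that $h\perp a$ and $\|h\|\le1$.

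Let $\Theta=T(I+T)^{-1}$. Given the data, $V$ has density proportional to $e^{n\mathcal E}$, where $\mathcal E=\tr(\Theta V^HSV)$, with respect to the uniform law on $\{V:V^HV=I,\ V\kappa=a\}$. For a matrix $A$ with $Aa=A^Ha=0$, let $\partial_A$ be the derivation defined by $\partial_AV=AV$ and $\partial_AV^H=-V^HA$. If $A$ is skew-Hermitian, then $\partial_A$ generates rotations that preserve the uniform law, so $\partial_A\varphi$ has integral zero for smooth $\varphi$. By complex linearity, the same holds for all such $A$.

Fix a unit vector $w\perp\kappa$ and an orthonormal basis $e_1,\dots,e_{N-1}$ of $a^\perp$. Apply this identity with $A=e_ih^H$ to $(e_i^HVw)\varphi e^{n\mathcal E}$, and sum over $i$. Since $Vw\perp a$ and
\[
\partial_{Vwh^H}\mathcal E=h^HV\Theta V^HSVw-h^HSV\Theta w,
\]
we obtain
\[
n\,\E[\varphi Z]=\E[\partial_{Vwh^H}\varphi],\qquad
Z=h^H\Big(SV\Theta-V\Theta V^HSV-\frac{N-1}nV\Big)w .
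\]
Take $\varphi=\bar Z$. Its derivative is $O(1+\|S\|)$, so $\E|Z|^2=O(1/n)$. Finally, $cE_0=V(T+c)-SV\Theta$ and $\Theta V^HSV\to T$. Thus $Z=-c\,h^HE_0w+o_P(1)$, which proves \eqref{eq:ward}.

\emph{Step 3: The bound.} We may replace $\hat h$ by $a$ whenever $\|\hat h\|^2>1+\|T\|$, since this only lowers its output power. Fix $J$ and set $y_k=\Phi_k^H\hat h$. Then $\kappa^Hy_0=1$, and \eqref{eq:ward} gives $F^H(y_k-c^{-1/2}Ty_{k+1})=o_P(1)$. Bessel's inequality and \eqref{eq:gram} yield
\[
\rho(\hat h)=\|\hat h\|^2+y_0^HTy_0\ge\sum_{k\le J}y_k^H(I+T)y_k-o_P(1)\ge\rho_J-o_P(1).
\]
The last step follows by compactness. Letting $J\to\infty$ proves the theorem.

To see that the bound is attained, let $\pi_0=1$, $\pi_1(s)=(s-1)/\sqrt c$, and $\sqrt c\,\pi_{l+1}=(s-1-c)\pi_l-\sqrt c\,\pi_{l-1}$. Induction gives $\pi_l(S)a=\sum_{k\le l}\Phi_k'(T/\sqrt c)^{l-k}\kappa$, where $\Phi_0'=V$ and $\Phi_k'=\Phi_k(I+T)$ for $k\ge1$. A finitely supported admissible sequence has the form $y_k=\sum_{l\ge k}b_l(T/\sqrt c)^{l-k}\kappa$. Then $h=\sum_lb_l\pi_l(S)a=\sum_k\Phi_k'y_k$. By \eqref{eq:gram}, $a^Hh\to1$ and $h^HCh$ converges to the cost of $(y_k)$.\done

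\section{Proof of Theorem~\ref{thm:2}}\label{app:B}

Fix any sequence of noise laws in $\mathcal P_N(q,K)$. Implicit constants do not depend on $N$ or on this sequence. Outside Lemma~\ref{lem:words}, they do not depend on $D$ either. For operators, $o(1)$ refers to the operator norm, and $\re Y=(Y+Y^H)/2$. Identity factors in tensor products are often omitted.

Write $H=VT^{1/2}$, and let $x=Hz+\xi$ be a snapshot conditioned on $V$. For unit vectors $u,u'$ and any random variable $\varphi$ with $|\varphi|\le1$,
\begin{equation}\label{eq:mom}
\E|u^Hx|^q=O(1),\quad
\E|u^H\tx|^2|u'^H\tx|^2=O(N^{2-q/2}),\quad
\|\E[\varphi\,xx^H]\|=O\big((\E|\varphi|)^{1-2/q}\big).
\end{equation}
The second bound uses $\|\tx\|^2\le N$, and the third is H\"older's inequality.

Apply Lemma~\ref{lem:lq} at ratio $c_*$. Then decrease the factor $c_*^{-1/2}$ slightly and renormalize. This gives an integer $d$, a number $0<\gamma<c_*^{-1/2}\le1$ and a vector $b\in\C^d$ such that the sequence
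\begin{equation}\label{eq:target}
y_d=0,\qquad y_k=b_k\kappa+\gamma Ty_{k+1}\quad(0\le k<d)
\end{equation}
satisfies $\kappa^Hy_0=1$ and $\sum_ky_k^H(I+T)y_k\le\rG(c_*)+\varepsilon/2$. These quantities stay fixed. Let $J$ now denote the nilpotent shift on $\C^d$, given by $(Jv)_k=v_{k+1}$ with $v_d=0$. Then \eqref{eq:target} reads $y=\kappa\otimes b+(T\otimes\gamma J)y$.

\subsection{The labels approximate every quadratic form}

Let $\Pi$ be conditional expectation given the label, acting on $L^2$ of the law of $x$. It depends on the anchors. The following lemma is in the spirit of the weak regularity partitions of \cite{ls}.

\begin{lemma}\label{lem:anchor}
Let $\epsilon_D=\sup_{\|A\|\le1}\|(I-\Pi)(\tx^HA\tx/N)\|_{L^2}$. Then $\E\epsilon_D^2\to0$ as $D\to\infty$, uniformly in $N$, $V$ and the noise law. The same holds when $H=0$.
\end{lemma}
\emph{Proof:} Equip matrices with the inner product $N^{-1}\tr(A^HA')$, and let $\mathcal TA=\tx^HA\tx/N$. Then $\mathcal T\mathcal T^*$ is the integral operator with kernel $k(x,x')=|\tx^H\tx'|^2/N$. Hence $\epsilon_D^2\le\|(I-\Pi)k\|$.

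Put $\vartheta=D^{1/8}$ and $k'=\min\{\lfloor Dk\rfloor/D,\vartheta\}$. We have $0\le k-k'\le D^{-1}+k\mathbf 1\{k>\vartheta\}$ and $\sup_x\E_{x'}k^{q/2}=O(1)$. The Schur test gives $\|k-k'\|\le D^{-1}+O(\vartheta^{1-q/2})$.

For each anchor, the function $\phi_i=k'(\cdot,x_i)$ depends only on the label, so $(I-\Pi)\phi_i=0$. Also $k'k'^*=\E[\phi_1\phi_1^*]$. Therefore
\[
\|(I-\Pi)k'\|^2\le\Big\|\E[\phi_1\phi_1^*]-\frac1D\sum_{i\le D}\phi_i\phi_i^*\Big\|_{\rm HS}.
\]
The right side has mean at most $\vartheta^2/\sqrt D\to0$.\done

\subsection{Matrix-valued robust weights}

Let $\mathcal Z$ be the compact convex set of pairs $(\Gamma,X)$ such that $\Gamma$ acts on $\C^N\otimes\C^d$, $X$ acts on $\C^d$, and
\[
\|\Gamma\|\le1,\qquad \re X\succeq0,\qquad \|X\|\le3/(1-\gamma).
\]
For $\lambda\in[0,1]$ and $(\Gamma,X)\in\mathcal Z$, define
\begin{gather}
M=\lambda\gamma J,\qquad P=(I-\Gamma M)^{-1},\qquad \Psi=I-M^H\Gamma^H\Gamma M,\nonumber\\
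\Xi=P+P^H-I=P^H\Psi P,\label{eq:Xi}\\
R(x)=\tfrac1N(x\otimes I)^H\Xi(x\otimes I),\qquad G(x)=\big(\tfrac12I+\tfrac12R(x)+X\big)^{-1}.\nonumber
\end{gather}
We have $\|P\|\le1/(1-\gamma)$ and $\Xi\succeq\frac{1-\gamma}{1+\gamma}I$. Since $G+G^H=2G^H(\re G^{-1})G\succeq G^H(I+R)G$,
\begin{equation}\label{eq:key}
0\preceq G^HRG\preceq I-(G-I)^H(G-I).
\end{equation}
The middle term will measure sampling error, and $G-I$ will measure the coloring of the noise.

Put $f(x)=(1+\|x\|^2/N)G(x)$, so that $xx^H\otimes G=\tx\tx^H\otimes f$. Then
\[
f(x)^{-1}=\big(1-\|\tx\|^2/N\big)\big(\tfrac12I+X\big)+\tfrac1{2N}(\tx\otimes I)^H\Xi(\tx\otimes I),
\]
and $\re f^{-1}\succeq\frac{1-\gamma}{2(1+\gamma)}I$. Inversion is Lipschitz on the convex set defined by this last inequality. Hence $f$ and $G$ are bounded Lipschitz functions of $x/\sqrt N$. Comparing $f$ with the label function $(\Pi f^{-1})^{-1}$ gives, uniformly over all triples $(\lambda,\Gamma,X)$,
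\begin{equation}\label{eq:cell}
\|f-\Pi f\|_{L^2}=O(\epsilon_D).
\end{equation}

Let $\bar G=\E G(\xi)$, and let $\bar P\in\C^{d\times d}$ be the normalized partial trace of $P$ over $\C^N$. Call a triple \emph{balanced} if
\begin{equation}\label{eq:bal}
\Gamma=\E\big[\xi\xi^H\otimes(G(\xi)-I)\big],\qquad \bar P\bar G=I .
\end{equation}

\begin{lemma}\label{lem:chain}
For every $\delta>0$ there is an integer $L$, independent of $N$ and of the noise law, with the following property. There are balanced triples indexed by $i=0,\dots,L$, chosen from the noise law alone, such that $\lambda_0=0$, $\lambda_L=1$ and
\[
|\lambda_{i+1}-\lambda_i|+\|f_{i+1}(\xi)-f_i(\xi)\|_{L^2}\le\delta .
\]
\end{lemma}
\emph{Proof:} The matrix $\bar G$ is invertible because $\re G\succ0$. Consider the continuous map
\[
(\lambda,\Gamma,X)\mapsto(\Gamma',X')=\big(\E[\xi\xi^H\otimes(G-I)],\ \bar P+X-\bar G^{-1}\big).
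\]
Its fixed points are the balanced triples. We check that it takes values in $\mathcal Z$.

By whiteness, $u\mapsto(\xi\otimes I)^Hu$ is an isometry into $L^2(\nu;\C^d)$. The operator $\Gamma'$ is the compression of multiplication by $G-I$ through this isometry. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:KS}
\Gamma'^H\Gamma'\preceq\E\big[\xi\xi^H\otimes(G-I)^H(G-I)\big]\prece I.
\end{equation}

Next, let $s=(I+R(\xi))/2$. Whiteness gives $\bar s:=\E s=\re\bar P$. Put $Y=\bar s+X-\bar G^{-1}$. For $e\in\C^d$, the bounded random vector $r=e-G\bar G^{-1}e$ has mean zero and satisfies $(s+X)r=(s+X)e-\bar G^{-1}e$. Multiplying by $e^H$ and by $r^H$ and averaging, we find
\[
e^HYe=\E[e^Hsr],\qquad \E[r^H(s+X)r]=\E[r^Hse].
\]
Thus $\re(e^HYe)\ge\E[r^Hsr]\ge0$. By Cauchy--Schwarz, $|e^HYe|^2\le(e^H\bar se)\,\E[r^Hsr]$. It follows that $|e^HYe|\le e^H\bar se$, so $\|Y\|\le2\|\bar s\|$. Hence $X'=(\bar P-\re\bar P)+Y$ satisfies $\re X'\succeq0$ and $\|X'\|\le3/(1-\gamma)$.

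Browder's theorem \cite{browder} states that, for a continuous map $[0,1]\times\mathcal Z\to\mathcal Z$ with $\mathcal Z$ compact, convex and finite-dimensional, the fixed points contain a connected set that meets both $\lambda=0$ and $\lambda=1$. The image of this set under $(\lambda,\Gamma,X)\mapsto(\lambda,f)\in[0,1]\times L^2(\nu)$ is connected.

Apply Lemma~\ref{lem:anchor} and \eqref{eq:cell} with $H=0$. For a suitable partition into a bounded number of cells, every $f$ is within $\delta/8$ of a bounded function that is constant on the cells. The image can therefore be covered by $L$ open sets of diameter at most $\delta$, with $L$ independent of $N$ and $\nu$. Connectedness gives a chain with at most $L$ steps, which we extend by repetition if necessary.\done

\subsection{An energy inequality}

We represent the mean and the sampling error of a weighted covariance matrix by a single operator. The construction is the full Fock space familiar from free probability \cite{vdn}.

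Let $\mathcal F=\bigoplus_{r\ge0}\mathcal F_r$, where $\mathcal F_r$ consists of the square-integrable $\C^N$-valued functions of $r$ independent copies of $x$. In particular, $\mathcal F_0=\C^N$. Matrices act pointwise on $\mathcal F$. For a bounded scalar function $f$, put $A_f(x)=f(x)\tx\tx^H$ and define
\[
(\mathcal L[f]u)(x,x_1,\dots,x_r)=n^{-1/2}A_f(x)\,u(x_1,\dots,x_r),\qquad
\mathcal S[f]=\E A_f+\mathcal L[f].
\]
Thus $\mathcal L[f]$ maps $\mathcal F_r$ to $\mathcal F_{r+1}$, and $\mathcal L[f]^*Y\mathcal L[f']=n^{-1}\E[A_f^HYA_{f'}]$ for every matrix $Y$. For $|f|\le1$, \eqref{eq:mom} implies
\begin{equation}\label{eq:cont}
\|\mathcal S[f]\|+\|\mathcal L[f]\|=O\big(\|f\|_{L^2}^{1/2-1/q}\big).
\end{equation}
Matrix-valued functions $f$ act entrywise on $\mathcal F\otimes\C^d$.

\begin{lemma}\label{lem:energy}
Take a balanced triple and suppose that $\|V^HPV-I_m\otimes\bar P\|\le N^{-1/4}$. Let
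\[
\mathcal B=I-(\mathcal S[f]-I)M .
\]
There is a constant $\beta$, independent of the triple, such that $\|\mathcal B\|,\|\mathcal B^{-1}\|\le\beta$ for large $N$. If $\lambda=1$, let $h^\circ\in\mathcal F$ be the coordinate of index $0$ in $\C^d$ of $\mathcal B^{-1}(a\otimes\bar Gb)$. Then
\[
\langle a,h^\circ\rangle=1+o(1),\qquad \langle h^\circ,Ch^\circ\rangle\le\sum_ky_k^H(I+T)y_k+o(1).
\]
\end{lemma}
\emph{Proof:} Write $\mathcal L=\mathcal L[f]$. We have $G(x)-G(\xi)=O(\|z\|/\sqrt N)$. By \eqref{eq:mom} and \eqref{eq:bal},
\begin{equation}\label{eq:B}
\mathcal B=P^{-1}-HH^H\otimes\bar GM-\mathcal LM+o(1).
\end{equation}
Next apply \eqref{eq:key}, replace $G(x)$ by $G(\xi)$ in the same way, and use \eqref{eq:KS} with $\Gamma'=\Gamma$. This gives
\begin{equation}\label{eq:LL}
\mathcal L^*\Xi\mathcal L=\frac Nn\,\E\big[xx^H\otimes G^HRG\big]\preceq c_*\big(I-\Gamma^H\Gamma+HH^H\big)+o(1).
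\end{equation}

Let $W=T\otimes\bar GM$. By \eqref{eq:bal}, $V^HPVW=T\otimes M+o(1)$, and $T\otimes M$ is nilpotent. Therefore
\[
\tilde P:=(P^{-1}-VWV^H)^{-1}=P+PVW(I-V^HPVW)^{-1}V^HP
\]
exists and is bounded. The second estimate in \eqref{eq:mom} gives $\|V^HP\mathcal L\|^2=O(N^{1-q/2})=o(1)$. Consequently, \eqref{eq:B} becomes
\begin{equation}\label{eq:factor}
\mathcal B=\tilde P^{-1}(I-\mathcal N)+o(1),\qquad \mathcal N:=(I-VV^H)P\mathcal LM=P\mathcal LM+o(1).
\end{equation}

Put $\Omega=I-c_*M^HM\succeq(1-c_*\gamma^2)I$. From \eqref{eq:Xi} and \eqref{eq:LL},
\begin{equation}\label{eq:lyap}
\mathcal N^*\Psi\mathcal N\preceq\Psi-\Omega+c_*M^HHH^HM-(c_*-1)M^H\Gamma^H\Gamma M+o(1).
\end{equation}
We can discard the last displayed matrix because $c_*\ge1$. This is where the ratio one enters.

For $v_0\in\mathcal F\otimes\C^d$, let $v_r=\mathcal N^rv_0$. We have $H^HMv_r=0$ for $r\ge1$, and $(1-\gamma^2)I\preceq\Psi\preceq I$. By \eqref{eq:lyap}, $\langle v_r,\Psi v_r\rangle$ decays geometrically for $r\ge1$, at a uniform rate. Hence $(I-\mathcal N)^{-1}$ is bounded, and so is $\mathcal B^{-1}$ by \eqref{eq:factor}. Summing \eqref{eq:lyap} over $r$ yields
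\begin{equation}\label{eq:sum}
\sum_{r\ge0}\langle v_r,\Omega v_r\rangle\le\langle v_0,\Psi v_0\rangle+c_*\|H^HMv_0\|^2+o(\|v_0\|^2).
\end{equation}

Now take $\lambda=1$ and $v_0=\tilde P(a\otimes\bar Gb)$, and put $\bar v=V^Hv_0$. Then $v_0=PV\alpha$ with $\alpha=\kappa\otimes\bar Gb+W\bar v$. Since $\bar P\bar G=I$, we get $\bar v=\kappa\otimes b+(T\otimes M)\bar v+o(1)$. Thus $\bar v=y+o(1)$ by \eqref{eq:target}. Moreover, \eqref{eq:Xi} gives
\[
\langle v_0,\Psi v_0\rangle=\alpha^HV^H\Xi V\alpha=2\re(\alpha^H\bar v)-\|\alpha\|^2\le\|\bar v\|^2 .
\]
The vectors $v_r\in\mathcal F_r\otimes\C^d$ are orthogonal, and their sum is $\mathcal B^{-1}(a\otimes\bar Gb)+o(1)$. The matrix $\Omega$ is diagonal and positive, with $\Omega_{00}=1$. Therefore \eqref{eq:sum} gives
\[
\|h^\circ\|^2\le\sum_{k\ge0}\|y_k\|^2+c_*\gamma^2\sum_{k\ge1}y_k^HTy_k+o(1).
\]
Finally, $V^Hv_r=0$ for $r\ge1$. Hence $\|H^Hh^\circ\|^2=y_0^HTy_0+o(1)$ and $\langle a,h^\circ\rangle=\kappa^Hy_0+o(1)$. Since $c_*\gamma^2<1$, the lemma follows.\done

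\subsection{From operators to snapshots}

Condition on $V$ and on the anchors. For a label function $f$ and a block $\ell$, let $S_\ell[f]=n_0^{-1}\sum_{j\in\ell}A_f(x_j)$. For a word $w=(f_1,\dots,f_k)$ of label functions with $k\le D$, define
\[
w^\circ=\mathcal S[f_1]\cdots\mathcal S[f_k]a\in\mathcal F,\qquad
\hat w=\frac1{(D)_k}\sum_{\ell_1,\dots,\ell_k\ \rm distinct}S_{\ell_1}[f_1]\cdots S_{\ell_k}[f_k]a\in\mathcal K,
\]
where $(D)_k=D(D-1)\cdots(D-k+1)$. Averaging over distinct indices is the device used in \cite{kv,dhs}. Write $w^\circ_r$ for the component of $w^\circ$ in $\mathcal F_r$.

\begin{lemma}\label{lem:words}
Fix $D$. Uniformly over words $w,w'$ whose functions are bounded by a fixed constant,
\[
a^H\hat w=\langle a,w^\circ\rangle+o_P(1),\qquad
\hat w^HC\hat w'=\sum_{r\le D}\frac{D^r}{(D)_r}\langle w^\circ_r,Cw'^\circ_r\rangle+o_P(1).
\]
\end{lemma}
\emph{Proof:} We first compute the means. Split each factor $A_{f_i}(x)$ into its mean and its centered part. Let $U_r(x_1,\dots,x_r)$ be the sum of the products with exactly $r$ centered factors, applied to $a$. The variables are listed from left to right.

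Then $\hat w$ is the sum over $r$ of the average of $U_r$ over the $(D)_rn_0^r$ ordered tuples of snapshots from distinct blocks. Each $U_r$ is centered in every variable. Hence $\E\hat w=w_0^\circ$ and
\begin{equation}\label{eq:perm}
\E[\hat w^HC\hat w']=\sum_r\frac1{(D)_rn_0^r}\sum_\pi\E\big[U_r(x_1,\dots,x_r)^HC\,U'_r(x_{\pi(1)},\dots,x_{\pi(r)})\big],
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\dots,r\}$.

We have $\|A_f(x)u\|=O(\sqrt N|x^Hu|)$. A product of $r$ independent factors $A_f(x_i)$ and bounded deterministic matrices, applied to $a$, therefore has $L^q$ norm $O(N^{r/2})$. In particular, removing the centering changes $n^{-r/2}U_r$ by $O(N^{-1/2})$ in $L^2$, and turns it into $w_r^\circ$. Since $n/n_0\to D$, the identity permutations in \eqref{eq:perm} give the stated sum.

For the other permutations, it suffices to show that $N^{-r}\E[u^HYu']\to0$. Here $Y$ is bounded and deterministic, and $u,u'$ are uncentered products whose variables occur in different orders. If their leftmost variables agree, integrate out that variable. The matrix $N^{-1}\E[A_f^HYA_{f'}]$ is bounded, so this reduces $r$ by one. We may thus assume that the leftmost variables differ.

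In that case $u^HYu'$ is a product of bounded weights, two linear forms that are $O_P(1)$, and $2r-1$ forms $\tx_i^HY'\tx_j$ with $i\ne j$. Each of the latter is $O_P(\sqrt N)$. Hence $N^{-r}u^HYu'=O_P(N^{-1/2})$. This variable is bounded in $L^{q/2}$ with $q/2>1$, so its mean tends to zero.

It remains to bound the variances. Set the summand of one snapshot $x_j$ to zero. This changes $\hat w$ by a bounded number of terms $n_0^{-1}Y_1A_f(x_j)Y_2a$, where $Y_1,Y_2$ are products of other block matrices. Each $S_\ell[1]$ is a sum of independent positive semidefinite matrices of norm $O(1)$ and has bounded mean. By the matrix Chernoff inequality \cite{tropp}, every fixed moment of its norm is at most a power of $\log N$. Also $\|S_\ell[f]\|\le\|f\|_\infty\|S_\ell[1]\|$.

The change in $a^H\hat w$ or $\hat w^HC\hat w'$ is therefore bounded by finitely many terms $O(n^{-1})|u^H\tx_j||u'^H\tx_j|$. The vectors $u,u'$ are independent of $x_j$, and their norms have polylogarithmic moments. By \eqref{eq:mom} and the Efron--Stein inequality, both variances are at most $N^{1-q/2}(\log N)^{O(1)}\to0$.\done

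\subsection{Completion of the proof}

Take the chain of Lemma~\ref{lem:chain}, with corresponding operators $\mathcal B_0=I,\mathcal B_1,\dots,\mathcal B_L$. Recall that $f_i(x)-f_i(\xi)=O(\|z\|/\sqrt N)$. By \eqref{eq:cont}, we can fix $\delta$ so that $\|\mathcal B_{i+1}-\mathcal B_i\|\le1/(2\beta)$ for large $N$.

The chain does not depend on $V$. Since $V$ is Haar distributed, $V^HP_iV$ has mean $I_m\otimes\bar P_i$, and its entries have variance $O(1/N)$. With probability tending to one, Lemma~\ref{lem:energy} thus applies to every $i$. On this event,
\[
\mathcal B_{i+1}^{-1}=\sum_{k\ge0}\big[\mathcal B_i^{-1}(\mathcal B_i-\mathcal B_{i+1})\big]^k\mathcal B_i^{-1},
\]
and the bracket has norm at most $1/2$. Given $\varepsilon'>0$, truncate these $L$ series successively. We obtain a noncommutative polynomial $p$, depending only on $\beta,L,\varepsilon'$, such that
\[
\|p(\mathcal B_1,\dots,\mathcal B_L)-\mathcal B_L^{-1}\|\le\varepsilon'.
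\]

Replace each $f_i$ in this polynomial by the label function $\Pi f_i$. By Lemma~\ref{lem:anchor}, \eqref{eq:cell} and \eqref{eq:cont}, for all large $D$ this changes its value by at most $\varepsilon'$, with probability at least $1-\varepsilon$ over the anchors. Hence $h^\circ$ is within $O(\varepsilon')$ of a linear combination of vectors $w^\circ$. The number and lengths of the words, their functions and their coefficients are all bounded independently of $N$ and $D$.

Let $h\in\mathcal K$ be the same combination of the vectors $\hat w$. For bounded $r$, we have $D^r/(D)_r\to1$ as $D\to\infty$. Lemmas~\ref{lem:energy} and~\ref{lem:words} therefore give, for each sufficiently large fixed $D$,
\[
a^Hh=1+O(\varepsilon')+o_P(1),\qquad h^HCh\le\rG(c_*)+\varepsilon/2+O(\varepsilon')+o_P(1).
\]
For small $\varepsilon'$, the beamformer $h/(a^Hh)\in\mathcal K$ has output power at most $\rG(c_*)+3\varepsilon/4+o_P(1)$.

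Given $V$, the space $\mathcal K$ is independent of the held-out snapshots, and its dimension is bounded. By \eqref{eq:mom} and the weak law of large numbers, $\hat C-U^HCU\to0$ in probability. Since $C\succeq I$, it follows that
\[
\rho(\hat h_D)=\min\{\rho(h):h\in\mathcal K,\ a^Hh=1\}+o_P(1).
\]
This proves \eqref{eq:main}, because the sequence of noise laws was arbitrary. Letting $D\to\infty$ sufficiently slowly gives $\rho^*\le\rG(c_*)$. Theorem~\ref{thm:1} gives $\rho^*\ge\rG(c)$.\done

\section{Proof of Theorem~\ref{thm:3}}\label{app:C}

\emph{Step 1: The scene.} Fix $t\in(\sqrt{c'},1)$. For small $\epsilon>0$, take
\[
\kappa=(1,0)^T,\qquad \kappa_2=(\sqrt\epsilon,\sqrt{1-\epsilon})^T,\qquad T=2\kappa\kappa^H+t\kappa_2\kappa_2^H .
\]
Let $a_2$ be $V\kappa_2$ multiplied by an independent uniform phase. Then $C=I+2aa^H+ta_2a_2^H$.

As $\epsilon\to0$, the matrix $T$ has a real unit eigenvector $e\to(0,1)^T$ with eigenvalue $t'\to t$. For real $r$, the sequence
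\[
y_0=\kappa-r(I-\kappa\kappa^H)e,\qquad y_k=-r(\sqrt{c'}/t')^ke\quad(k\ge1)
\]
is admissible at ratio $c'$. Its cost is $3+t\epsilon-2rt\sqrt\epsilon\,(1+o(1))+O(r^2)$. Optimizing over $r$, we find $\eta\in(0,1)$, independent of $\epsilon$, such that
\begin{equation}\label{eq:up}
\rG(c')\le3+t\epsilon-3\eta\epsilon\qquad\text{for all small }\epsilon.
\end{equation}

Any beamformer can be written as $\hat h=a+ru$, with $r\ge0$ and a data-dependent unit vector $u\perp a$. Hence
\begin{equation}\label{eq:down}
\rho(\hat h)\ge3+r^2+t\epsilon-2tr\sqrt\epsilon\,|u^Ha_2|\ge3+t\epsilon-\epsilon|u^Ha_2|^2 .
\end{equation}
It suffices to find, for each beamformer and all large $N$, a noise law under which $|u^Ha_2|^2\le2\eta$ with probability at least $1/2$.

\emph{Step 2: The noise.} Choose $\alpha,\beta\in(0,1)$ with $t(1+\sqrt\alpha)^2<1-2\beta$, and let $0<\delta<\beta$. Put $L=\lfloor\alpha N\rfloor$. Draw $g_1,\dots,g_L$ independently from $\CN(0,I/N)$, independently of $V$, and set $\Sigma=\delta I+t\sum_{k=1}^Lg_kg_k^H$. If $\|\Sigma\|\le1-\beta$, use the noise law
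\[
\nu=(1-\delta)\,\CN(0,\Sigma)+\delta\,\CN\big(0,\ \delta^{-1}(I-(1-\delta)\Sigma)\big).
\]
Otherwise use $\CN(0,I)$. In both cases $\nu\in\mathcal P_N(q,2+2/\delta)$ for all $q\in(2,4]$.

We now smooth the scene. Replace $a_2$ by a vector $g_0$ such that $(a,g_0)$ is invariant under joint unitary rotations and under a change of phase of $g_0$. Take $\|g_0\|^2$ and $|a^Hg_0|^2/\|g_0\|^2$ to be independent and uniform on $[1,1+N^{-2}]$ and $[\epsilon,\epsilon+N^{-2}]$. We can couple the vectors so that $\|g_0-a_2\|=O(N^{-2})$. Every Gaussian component has covariance at least $\delta I$, so the replacement changes the conditional law of the data by $o(1)$ in total variation.

Write $\mathbb P$ for the resulting joint law, and let $B=[g_0,g_1,\dots,g_L]$. The direction of $g_0$ is uniform and independent of the other columns. The event $\mathcal A=\{t\|B\|^2\le1-2\beta\}$ therefore has probability tending to one. On $\mathcal A$, each snapshot has the conditional law
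\[
(1-\delta)\,\CN(0,C_1)+\delta\,\CN(0,C_2+tg_0g_0^H/\delta),
\]
where
\[
C_1=2aa^H+\delta I+tBB^H,\qquad
C_2=2aa^H+\frac{I-(1-\delta)(\delta I+tBB^H)}\delta\succeq\frac\beta\delta I .
\]

\emph{Step 3: Change of measure.} Define a law $\mathbb Q$ under which all columns of $B$ are i.i.d.\ $\CN(0,I/N)$, independently of $a$. On $\mathcal A$, the snapshots follow the mixture above with the term $tg_0g_0^H/\delta$ deleted. Off $\mathcal A$, they have the same conditional law as under $\mathbb P$.

Under $\mathbb Q$, the variables $N\|g_0\|^2$ and $|a^Hg_0|^2/\|g_0\|^2$ are independent, with laws ${\rm Gamma}(N)$ and ${\rm Beta}(1,N-1)$. Given these variables, $(a,g_0)$ has the same law under $\mathbb P$ and $\mathbb Q$. The density ratio of $(a,B)$ is therefore at most $N^{O(1)}(1-\epsilon)^{-N}\le e^{2\epsilon N}$, for $\epsilon\le1/2$ and large $N$.

On $\mathcal A$, convexity bounds the conditional relative entropy of one snapshot by $t\,g_0^HC_2^{-1}g_0\le\delta/\beta$. Hence
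\[
{\rm KL}(\mathbb P\|\mathbb Q)\le2\epsilon N+\delta n/\beta .
\]

Under $\mathbb Q$ and on $\mathcal A$, the data depend on $B$ only through $BB^H$. The law of $B$ is invariant under right multiplication by unitary matrices. Given $a$, the snapshots and $BB^H$, the variable $u^Hg_0$ is thus distributed as $\|B^Hu\|$ times one coordinate of a uniform unit vector in $\C^{L+1}$. For $\mathcal A'=\mathcal A\cap\{|u^Hg_0|^2\ge\eta\}$, this gives $\mathbb Q(\mathcal A')\le(1-\eta t)^L\le e^{-\eta tL}$. By the data processing inequality,
\[
\mathbb P(\mathcal A')\le\frac{2\epsilon N+\delta n/\beta+\log2}{\eta tL}.
\]
Choose $\epsilon$ and $\delta$ so small that \eqref{eq:up} holds and the right side is at most $1/4$ for large $N$. This choice does not depend on the beamformer.

Returning from $g_0$ to $a_2$, we have $|u^Ha_2|^2\le2\eta$ with probability at least $3/4-o(1)$, averaged over $g_1,\dots,g_L$. Some fixed choice of these vectors, and thus some fixed $\nu\in\mathcal P_N(q,2+2/\delta)$, gives probability at least $1/2$. By \eqref{eq:up} and \eqref{eq:down}, $\rho^*\ge\rG(c')+\eta\epsilon$.\done

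\end{document}
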